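# Dynamics of a multi-layered perceptron at finite width: critical window, large deviations and lifetime

Claude

*Autonomous unpublished manuscript*

**Abstract.** — We study the layered Hebbian network of Domany, Meir and Kinzel with $N$ spins and about $\alpha N$ independent unbiased binary patterns per layer. At zero temperature, for an input overlap above a threshold close to $0.72$, we find the depth at which the pattern is lost as the load tends to the capacity. The transition has width $N^{-2/3}$. Inside this window the depth, divided by $N^{1/3}$, converges in law to the explosion time of an explicit diffusion. At every positive load and every temperature we prove a large deviation principle for any fixed number of layers. When the limiting dynamics converges to a linearly stable retrieval state, we deduce a variational formula for the exponential order of the depth at which the network reaches the edge of its basin.

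**1.** In the model of Domany, Meir and Kinzel [1], Hebbian couplings carry a stored pattern from each layer of a feed-forward network to the next. Meir and Domany [2, 3] found a closed recursion for the infinitely wide network, and from it the capacity $\alpha_c\approx0.269$. Patrick and Zagrebnov [4] derived this recursion by probabilistic methods and identified its second variable as the variance of the residual overlaps. Their result is a law of large numbers for a fixed number of layers. It does not say how unlikely a deviation is, or how far a network of finite width carries the pattern.

We answer both questions. Theorem 1 gives the zero-temperature lifetime near the capacity, with explicit constants. Theorem 2 strengthens the result of [4] to a full large deviation principle. Theorem 3 gives the exponential order of the lifetime of a stable retrieval state.

The Gaussian description of the residual overlaps is not sufficient for these results. In the critical window the drift is of order $N^{-2/3}$, below the Berry–Esseen error $N^{-1/2}$. On the exponential scale some residual overlaps become macroscopic, and this changes the exponents.

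**2.** Layer $t=1,2,\dots$ carries spins $S_i(t)=\pm1$, $i\le N$, and patterns $\xi^p(t)$, $p=0,\dots,M$, whose entries are independent fair signs. We assume $\alpha_N=M/N\to\alpha\in(0,\infty)$. The dynamics is

$$S_i(t+1)=\operatorname{sign}\Big[\sum_p\xi_i^p(t+1)m_N^p(t)+\phi_i(t+1)\Big],\qquad m_N^p(t)=\frac1N\sum_i\xi^p_i(t)S_i(t).$$

At temperature $\theta>0$ the $\phi_i(t)$ are independent, with distribution function $(1+g)/2$, where $g(h)=\tanh(h/\theta)$. At $\theta=0$ we take $\phi=0$ and $g=\operatorname{sign}$, with $g(0)=0$, and break ties by fair coins.

Write $\mathbf m_N(t)=(m_N(t),\mathbf y_N(t))$, where $m_N=m_N^0$ is the main overlap and $\mathbf y_N$ collects the residual ones. Put $v_N=|\mathbf y_N|^2$, with the Euclidean norm. The input $S(1)$ is a function of $\xi^0(1)$ and of independent randomness, and $m_N(1)$ is non-random and tends to $m_1$. With $z$ standard normal and $v=\alpha D$, the recursion of [2–4] reads

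$$m'=Eg(m+\sqrt v z),\qquad v'=\alpha+\chi^2v,\qquad \chi=\partial_mEg(m+\sqrt vz).\tag{1}$$

Let $(m(t),v(t))$ be its orbit starting from $(m_1,\alpha)$.

Given the first $t$ layers and $\mathbf m=\mathbf m_N(t)$, the next overlap vector is $\mathbf m'=N^{-1}\sum_iX_i$, where $X_i=S_i(t+1)(\xi_i^p(t+1))_p$. The pairs $(S_i,X_i)$ are independent. Since $g$ is odd, for either value of the spin,

$$\Pr\{S_i=\pm1,\ X_i=\mathbf x\}=2^{-M-2}\,[1+g(\mathbf x\cdot\mathbf m)].$$

This defines a Markov kernel $P_{\mathbf m}$ for all $\mathbf m\in[-1,1]^{M+1}$. It has three properties.

(i) The new spins are independent fair signs, independent of $\mathbf m'$.

(ii) $P_{\mathbf m}\le2^NP_0$. Under $P_0$ the coordinates of $\mathbf m'$ are independent means of $N$ fair signs, as are those of $\mathbf y_N(1)$.

(iii) $EX_iX_i^{\mathsf T}$ is the identity, and $Ee^{\mathbf p\cdot X_i}\le2e^{|\mathbf p|^2/2}$. Hence $\bar{\mathbf m}=EX_i=(\bar m,\bar{\mathbf y})$ has norm at most $1$, and $Y_i=X_i-\bar{\mathbf m}$ satisfies

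$$\log Ee^{\mathbf p\cdot Y_i}\le C|\mathbf p|^2,\qquad \log Ee^{\mathbf p\cdot Y_i}=\tfrac12\big[|\mathbf p|^2-(\mathbf p\cdot\bar{\mathbf m})^2\big]+O(|\mathbf p|^3).\tag{2}$$

Throughout, $c$ and $C$ are positive constants independent of $N$, and $N$ is large.

**3.** We begin with $\theta=0$. Let $\Phi$ be the normal distribution function and $G=2\Phi-1$. In the variable $x=m/\sqrt v$, recursion (1) at load $\alpha_N$ is the map $f=G/\sqrt{\alpha_N+G'^2}$. It is increasing for $x>0$, and

$$f(x)^2-x^2=\frac{x^2[A(x)-\alpha_N]}{\alpha_N+G'(x)^2},\qquad A(x)=\frac{G(x)^2}{x^2}-G'(x)^2.\tag{3}$$

With $R=G/(xG')=\sum_{k\ge0}x^{2k}/(2k+1)!!$ one has $A'=2xG'^2[1-R(R-1)/x^2]$. The series $R(R-1)/x^2$ in $x^2$ has positive coefficients and constant term $1/3$. So $A$ has a unique critical point $x_c\approx1.388$ on $(0,\infty)$, and it is a non-degenerate maximum. The capacity is $\alpha_c=A(x_c)$. Put $v_c=\alpha_c+G'(x_c)^2$ and

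$$a=\frac{x_c}{2v_c},\qquad b=\frac a2|A''(x_c)|,\qquad \sigma^2=\frac1{v_c}+\frac{x_c^2}{v_c^2}\Big(v_c-\frac{\alpha_c}2-\alpha_c^2\Big),\qquad\kappa=\frac{8a^{3/2}}{3\sigma^2\sqrt b}.$$

Numerically, $a\approx1.92$, $b\approx0.415$, $\sigma^2\approx5.04$ and $\kappa\approx2.18$. For a Brownian motion $W$, consider

$$du=-(a\lambda+bu^2)\,dt+\sigma\,dW.\tag{4}$$

Its passage time from $L$ to $-L$ increases stochastically with $L$. Let $\mathcal T_\lambda$ be the limit in law. The double-integral formula for mean passage times gives

$$E\mathcal T_\lambda=\sqrt{\frac{2\pi}{b\sigma^2}}\int_0^\infty\exp\Big[-\frac2{\sigma^2}\Big(a\lambda y+\frac{by^3}{12}\Big)\Big]\frac{dy}{\sqrt y}<\infty .$$

**Theorem 1.** *Let $\theta=0$, $\varepsilon=\alpha_N-\alpha_c\to0$ and $m_1>x_c\sqrt{\alpha_c}\approx0.72$. Let $\tau=\min\{t:m_N(t)\le1/2\}$.*

*(a) If $N^{2/3}\varepsilon\to+\infty$, then $\sqrt\varepsilon\,\tau\to\pi/\sqrt{ab}$ in probability.*

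*(b) If $N^{2/3}\varepsilon\to\lambda\in\mathbb R$, then $N^{-1/3}\tau\to\mathcal T_\lambda$ in law.*

*(c) If $N^{2/3}\varepsilon\to-\infty$, then $\log(|\varepsilon|^{1/2}\tau)/(N|\varepsilon|^{3/2})\to\kappa$ in probability.*

Now let $\alpha>0$ and $\theta\ge0$ be arbitrary. A *state* is a triple $s=(m,\mathbf c,w)$ with $|m|\le1$, $w\ge0$, $\mathbf c\in\ell^2$ and $1\ge c_1\ge c_2\ge\dots\ge0$. Here $\mathbf c$ lists the macroscopic residual overlaps and $w$ is the variance carried by the others. Put $v=|\mathbf c|^2+w$ and give the space $\mathcal X$ of states the metric

$$\operatorname{dist}(s,s')=|m-m'|+|v-v'|+\|\mathbf c-\mathbf c'\|_\infty .$$

The sets $\{v\le C\}$ are compact, and $|\mathbf c|$ is lower semicontinuous. Let $\mathcal X^+=\{w>0\}$. A vector $\mathbf m=(m,\mathbf y)$ defines the state $[\mathbf m]=(m,\mathbf y^\downarrow,0)$, where $\downarrow$ denotes decreasing rearrangement of the absolute values. Limits of such states may have $w>0$. Set $s_N(t)=[\mathbf m_N(t)]$.

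For independent fair signs $\zeta_j$, independent of $z$, let $h_s=m\zeta_0+\sum_{j\ge1}c_j\zeta_j+\sqrt wz$. Define

$$B(y)=\tfrac{1+y}2\log(1+y)+\tfrac{1-y}2\log(1-y),\qquad K(u)=\tfrac12\big[u-\alpha-\alpha\log(u/\alpha)\big],$$

with $B=\infty$ outside $[-1,1]$ and $K=\infty$ on $(-\infty,0]$.

Suppose $s\in\mathcal X^+$ has exactly $k<\infty$ non-zero entries $c_j$. Let $\Lambda^*_s$ be the Cramér transform of $(\zeta_0,\dots,\zeta_k,z)$ under the law weighted by $1+g(h_s)$, and put

$$I(s,s')=\inf\Big\{\Lambda_s^*(m',\mathbf u,\beta)+\sum_jB(d_j)+K(w'-\beta^2)\Big\}.\tag{5}$$

The infimum is over $\beta\in\mathbb R$, $\mathbf u\in\mathbb R^k$ and $\mathbf d\in\ell^2$ with $(\mathbf u,\mathbf d)^\downarrow=\mathbf c'$. For any other $s\in\mathcal X^+$, let $s^k=(m,(c_1,\dots,c_k,0,\dots),w)$ and

$$I(s,s')=\sup_{\delta>0}\ \liminf_{k\to\infty}\ \inf_{\operatorname{dist}(s'',s')<\delta}I(s^k,s'').\tag{6}$$

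For $s\notin\mathcal X^+$ put $I=\infty$. The *action* of a finite path is $\mathcal A=\sum_tI(s_t,s_{t+1})$. Finally, let $I_1(s)=\sum_jB(c_j)+K(w)$ if $m=m_1$, and $I_1(s)=\infty$ otherwise. All large deviation principles (LDP) below have speed $N$.

**Theorem 2.** *For every $\alpha>0$, $\theta\ge0$ and fixed $T$, the path $(s_N(t))_{t\le T}$ satisfies the LDP in $\mathcal X^T$ with the good rate function $I_1(s_1)+\mathcal A$. Its only zero is the path $s_t=(m(t),0,v(t))$.*

In particular, a fixed deviation from (1) within $T$ layers has exponentially small probability. Recursion (1) extends to $\mathcal X^+$ as

$$F(s)=\Big(E\zeta_0g(h_s),\ \big(E\zeta_jg(h_s)\big)_{j\ge1}^\downarrow,\ \alpha+[Ezg(h_s)]^2\Big).$$

Assume that $(m(t),v(t))$ converges to a fixed point $(m_*,v_*)$ with $m_*>0$, at which the Jacobian of (1) has spectral radius below $1$. At $\theta=0$, by (3), this holds if $\alpha<\alpha_c$ and $m_1/\sqrt\alpha$ exceeds the smaller positive root of $A=\alpha$.

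Put $s_*=(m_*,0,v_*)$ and $\mathcal L=\{s\in\mathcal X^+:F^n(s)\not\to s_*\}$. Let $\tau_\delta$ be the first $t$ with $\operatorname{dist}(s_N(t),\mathcal L)<\delta$. Let $V_\delta$ be the infimum of the action over finite paths from $s_*$ to $\{\operatorname{dist}(\cdot,\mathcal L)<\delta\}$, and let $V=\lim_{\delta\downarrow0}V_\delta$.

**Theorem 3.** *Under this assumption $0<V<\infty$. For every $\gamma>0$ and all sufficiently small $\delta>0$,*

$$\Pr\{e^{N(V-\gamma)}\le\tau_\delta\le e^{N(V+\gamma)}\}\to1 .$$

*Moreover, $m_N(t_N)-m(t_N)$ and $v_N(t_N)-v(t_N)$ tend to $0$ in probability for every non-random sequence $t_N\le e^{N(V-\gamma)}$.*

**4.** In sections 4–6 we take $\theta=0$ and $\alpha_N\to\alpha_c$. We first need a normal approximation with error of order $1/N$. Klartag and Sodin [5] showed that weighted sums of signs attain this rate when the weights satisfy an arithmetic condition. The dynamics produces a condition of this kind at every layer.

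**Lemma 1.** *There is $\delta_0>0$ such that, whatever the preceding layers, with probability at least $1-e^{-N}$ the vector $\mathbf y=\mathbf y_N(t)$ satisfies*

$$\sum_p\sin^2(ky_p)\ge\delta_0\min(k^2,N)\quad\text{for all real }k\in[1,\delta_0N].\tag{7}$$

*Proof.* Work under $P_0$. Fix a small $\gamma>0$ and $k\in[1,\gamma N]$, and put $\varrho=\min(1,k/\sqrt N)$. The law of $y_p$ is symmetric and unimodal on a lattice of span $2/N$, with atoms at most $CN^{-1/2}$. The set $\{|\sin ky|\le\gamma\varrho\}$ is a union of intervals spaced by $\pi/k$, each containing at most $1+C\gamma\varrho N/k$ lattice points. By unimodality, the largest atoms of these intervals sum to at most $C(k/N+N^{-1/2})$. Multiplying the two bounds shows that the set has probability at most $C\gamma$.

Hence at least half of the $y_p$ lie in this set with probability at most $2^M(C\gamma)^{M/2}$, which is below $e^{-2N}$ for small $\gamma$. Otherwise the sum in (7) is at least $M\gamma^2\varrho^2/2$. This sum is $M$-Lipschitz in $k$, so a union bound over a grid of mesh $N^{-2}$ covers all $k$. Property (ii) finishes the proof. ∎

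**Lemma 2.** *Let $\mathbf y$ satisfy (7), let $\alpha_c/2\le v\le2$, and let $\mu=\|\mathbf y\|_\infty$ be small enough. With $x=m/\sqrt v$ and $\chi=G'(x)/\sqrt v$,*

$$\bar m=G(x)+O(\mu^2),\qquad\bar y_p=\chi y_p+O(\mu^2|y_p|+N^{-1}),\qquad|\bar{\mathbf y}|^2=G'(x)^2+O(\mu^2).$$

*Proof.* Since $v\le M\mu^2$, we have $N^{-1}=O(\mu^2)$. The characteristic function $\varphi(k)=\prod_p\cos(ky_p)$ of $Z=\sum_py_p\zeta_p$ obeys

$$|\varphi(k)-e^{-vk^2/2}|\le C\mu^2k^4e^{-c\min(k^2,N)},\qquad|k|\le\delta_0N.\tag{8}$$

For $|k|\le1/\mu$, this follows from $-Cu^4\le\log\cos u+u^2/2\le0$ on $[-1,1]$. For larger $|k|$, use (7), $|\cos u|\le e^{-\sin^2u/2}$ and $\mu^2k^4\ge1$. The same bound holds for $Z_p=Z-y_p\zeta_p$, with variance $v-y_p^2$.

Esseen's inequality ([6], XVI.3) bounds the distance between the distribution functions of $Z$ and $\sqrt vz$ by

$$C\int_{-T}^T|\varphi(k)-e^{-vk^2/2}|\,\frac{dk}{|k|}+\frac CT .$$

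Taking $T=\delta_0N$ proves the claim for $\bar m=E\operatorname{sign}(m+Z)$. Next, $E|m+Z|=\frac2\pi\int_0^\infty[1-\varphi(k)\cos km]k^{-2}dk$, so (8) also gives

$$\bar{\mathbf y}\cdot\mathbf y=E|m+Z|-m\bar m=\chi v+O(\mu^2).\tag{9}$$

Up to the sign of $y_p$, the number $\bar y_p$ is the probability that $Z_p$ lies in the interval $J$ of length $2|y_p|$ centred at $-m$, with endpoints counted one half. We use Selberg's functions [7]. These are continuous integrable functions $f_-\le1_J\le f_+$ with $\int|f_\pm-1_J|=2\pi/T$ and Fourier transforms supported in $[-T,T]$. Their transforms are bounded by $|J|+2\pi/T$. By (8), replacing $Z_p$ by a Gaussian of the same variance therefore changes the probability by $O(\mu^2|y_p|+N^{-1})$. The Gaussian probability is $\chi|y_p|+O(|y_p|^3)$, which proves the second claim.

It follows that $|\bar{\mathbf y}-\chi\mathbf y|^2=O(\mu^2)$. The third claim now follows from (9) and the identity $|\bar{\mathbf y}|^2=2\chi\bar{\mathbf y}\cdot\mathbf y-\chi^2v+|\bar{\mathbf y}-\chi\mathbf y|^2$. ∎

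**5.** We next reduce the network to a scalar recursion with noise. Let $N^{-1/3}\le r\to0$ and $\eta=r^{5/4}$, so that $N\eta^2\ge N^{1/6}$. Write

$$\hat v=\alpha_N+G'(x)^2,\qquad\sigma^2(x)=\hat v^{-1}+G(x)^2\hat v^{-3}(\hat v-\alpha_N/2-\alpha_N^2).$$

This function is bounded, and $\sigma^2(x)\to\sigma^2$ as $x\to x_c$ and $N\to\infty$. Let $E_t$ denote expectation given the past up to layer $t$.

**Lemma 3.** *On an enlarged probability space there are adapted sequences $x_t,\omega_t$ such that, with non-random constants in the error terms,*

$$x_{t+1}=f(x_t)+\omega_{t+1}+O(\eta^2),\tag{10}$$

$$\log E_te^{\ell\omega_{t+1}}=\frac{\ell^2}{2N}\big[\sigma^2(x_t)+O(\eta+|\ell|/N)\big],\qquad\log E_te^{\ell\omega_{t+1}}\le\frac{C\ell^2}N.\tag{11}$$

*With probability tending to one, for all $t\le e^{cN\eta^2}$,*

$$x_t=m_N(t)/\sqrt{v_N(t)},\qquad m_N(t+1)=G(x_t)+O(\eta),\qquad|\omega_{t+1}|\le\eta.$$

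*Proof.* Call $\mathbf m$ good if (7) holds, $\alpha_c/2\le v\le2$ and $\mu\le50\eta\sqrt v$. The first layer is good with probability tending to one. Consider one step from a good $\mathbf m$.

Let $Y_i^\perp$ be $Y_i$ without its coordinate $0$, and $\Sigma_k=N^{-1}\sum_{i\le k}Y_i^\perp$. The coordinates of $X_i$ are signs, so $|Y_i^\perp|^2=M-|\bar{\mathbf y}|^2-2\bar{\mathbf y}\cdot Y_i^\perp$. Therefore

$$|\Sigma_k|^2=\frac{k(M-|\bar{\mathbf y}|^2)}{N^2}+\frac2N\sum_{i\le k}\Big(\Sigma_{i-1}-\frac{\bar{\mathbf y}}N\Big)\cdot Y_i^\perp .\tag{12}$$

Stop at the first $k$ for which $\big||\Sigma_k|^2-\alpha_Nk/N\big|>\eta$ or $|\bar{\mathbf y}\cdot\Sigma_k|>\eta$. Until then the martingale in (12) has bounded coefficient vectors. By (2) and the exponential maximal inequality, stopping occurs with probability at most $e^{-cN\eta^2}$. By Hoeffding's inequality, the same bound holds for the event $\|\mathbf m'-\bar{\mathbf m}\|_\infty>\eta$.

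Call the step successful if neither event occurs and $\mathbf y'$ satisfies (7). In that case Lemma 2 gives

$$m'=G(x)+O(\eta),\qquad v'=|\bar{\mathbf y}+\Sigma_N|^2=\hat v+O(\eta),\qquad\mu'\le\chi\mu+2\eta.$$

Since $G'/\sqrt{\hat v}\le(1+\pi\alpha_N/2)^{-1/2}<0.85$, we get $\mu'/\sqrt{v'}\le(0.9\cdot50+5)\eta$. Thus $\mathbf m'$ is good. Taylor's formula and (12) give

$$\frac{m'}{\sqrt{v'}}=f(x)+\frac1N\sum_i\mathbf p_i\cdot Y_i+O(\eta^2),\qquad\mathbf p_i=\hat v^{-1/2}\Big(1,\ -\frac{G(x)}{\hat v}(\bar{\mathbf y}+\Sigma_{i-1})\Big).$$

Up to the stopping index, the vectors $\mathbf p_i$ are predictable and bounded, and

$$|\mathbf p_i|^2-(\mathbf p_i\cdot\bar{\mathbf m})^2=\hat v^{-1}+G(x)^2\hat v^{-3}\big(\hat v-\alpha_N+\alpha_Ni/N-\alpha_N^2\big)+O(\eta).$$

The main term is non-negative, and its average over $i$ is $\sigma^2(x)+O(1/N)$. Define $\omega=N^{-1}\sum_i\mathbf p_i\cdot Y_i$, replacing the summands after the stopping index by independent centred Gaussians whose variances are these main terms. Successive conditioning in (2) yields (11).

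Put $x_t=m_N(t)/\sqrt{v_N(t)}$ as long as all steps succeed. At the first failure put $x_{t+1}=f(x_t)+\omega_{t+1}$. From then on use this rule with Gaussian noise of variance $\sigma^2(x_t)/N$. If the first layer is not good, use the Gaussian rule from $x_1=m_1/\sqrt{\alpha_c}$. A union bound over $t$ proves the last assertion. ∎

**6.** We prove Theorem 1. Take $r=N^{-1/3}$ in case (b) and $r=|\varepsilon|^{1/2}$ otherwise. Put $n=Nr^3$, and set $\lambda=1$ in case (a) and $\lambda=-1$ in case (c). Since $N\eta^2=nr^{-1/2}$, Lemma 3 covers all times up to $r^{-1}e^{Cn}$, for any fixed $C$.

Let $u_t=(x_t-x_c)/r$. By (3) and (10), uniformly for bounded $u_t$,

$$u_{t+1}-u_t=-r\,[a\lambda+bu_t^2+o(1)]+\omega_{t+1}/r.\tag{13}$$

Fix a large $L$. As $G(1/2)<1/2<G(x_c)$, with probability tending to one $\tau$ lies between the first time $u_t\le-L$ and one plus the first time $x_t<1/2$.

*Motion outside the window.* By (3),

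$$f(x)-x\le-c\min\{(x-x_c)^2,1\}+C|\varepsilon|\qquad(x\ge1/2).$$

Consider the scales $\ell=2^jLr$, $j\ge0$, up to a fixed constant. Where $|x-x_c|\ge\ell/2$ and $x\ge1/2$, the drift in (10), including the error term, is at most $-c\ell^2$. By Doob's inequality, the partial sums of the noise over $\lceil C/\ell\rceil$ steps stay within $\ell/4$, except with probability $O(1/(N\ell^3))$. When they do, $x-x_c$ passes in that time from at most $2\ell$ to at most $\ell$. Likewise it passes from at most $-\ell$ to at most $-2\ell$, unless $x$ first falls below $1/2$.

Now sum over $j$. The initial descent to $\{u\le L\}$, and the descent from $\{u\le-L\}$ to $\{x<1/2\}$, together take at most $C/(Lr)$ steps, except with probability $C/(nL^3)+o(1)$. Since $f$ is increasing and $|\omega|\le\eta=o(r)$, the first descent ends at $u=L+o(1)$.

*Cases (a) and (b).* Count time in units of $1/r$ layers, starting at the end of the first descent, and stop when $u$ leaves a large bounded interval. By (11), the increments $\omega/r$ have conditional mean zero, variance $r(\sigma^2+o(1))/n$ and fourth moment $O(r^2/n^2)$. The martingale invariance principle ([8], Theorem 7.1.4) and Gronwall's lemma show that (13) converges to (4) in case (b). In cases (a) and (c) it converges to $\dot u=-(a\lambda+bu^2)$.

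In cases (a) and (b) the limit does not explode upwards, and it crosses $-L$ as soon as it reaches it. So the passage times converge. Letting $L\to\infty$ proves (b). It also proves (a), because $\int_{\mathbb R}du/(a+bu^2)=\pi/\sqrt{ab}$.

*Case (c).* Here $n\to\infty$, and the limiting equation first brings $u$ arbitrarily close to $u_*=\sqrt{a/b}$. We restart time there. Define $U$ by $U'=2(bu^2-a)/\sigma^2$ and $U(u_*)=0$, so that $U(-u_*)=\kappa$. For any $\psi$ with bounded Lipschitz derivative, uniformly for bounded $u_t$,

$$\log E_te^{n[\psi(u_{t+1})-\psi(u_t)]}=nr\,[H(u_t)+o(1)],\qquad H=\tfrac12\sigma^2\psi'(\psi'-U').\tag{14}$$

Indeed, by (13) the exponent equals

$$nr[\psi'(u_t)(a-bu_t^2)+o(1)]+Nr^2\psi'(u_t)\,\omega_{t+1}+O(Nr\omega_{t+1}^2).$$

The linear term is evaluated by (11). For every fixed $C$, (11) also gives $\log E_te^{CNr\omega_{t+1}^2}=O(r)=o(nr)$. Hölder's inequality with exponent close to $1$ therefore removes the quadratic term, in both directions.

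Fix a small $\gamma>0$. Suppose $\psi\ge0$, and $H\le-c$ on the part of a bounded interval $J$ where $\psi\ge\gamma$. On that part $e^{n\psi}$ has non-positive mean increment. On the rest of $J$ its mean increment is at most $e^{\gamma n}(e^{Cnr}-1)\le re^{2\gamma n}$. Hence the process started where $\psi\le\gamma$ and stopped on leaving $J$ satisfies

$$Ee^{n\psi(u_t)}\le(1+rt)e^{2\gamma n}.\tag{15}$$

For the lower bound, let $J$ be the component of $\{U<\kappa-\gamma\}$ containing $u_*$. Take $\psi=(1-\gamma)U$ on $J$, continued linearly outside. By (15), the probability of leaving $J$ by time $t$ is at most

$$(1+rt)\exp\{n[2\gamma-(1-\gamma)(\kappa-\gamma)]\}.$$

Since $\gamma$ is arbitrary, this proves the lower bound in (c).

For the upper bound, take $J=(-L,L)$ with $U(L)>2\kappa+2$. Since $\int\max(0,-U')=\kappa$, there is a smooth $\psi$ with $0\le\psi\le\kappa+\gamma$ on $\mathbb R$ and $\psi'<\min(0,U')$ on $[-L,L]$. Then $H\ge c$ on $J$, so by (14) the mean of $e^{n\psi}$ grows by at least $cnr$ per step in $J$. The mean exit time from $J$ is thus at most $e^{(\kappa+\gamma)n}/(cnr)$. With probability tending to one, the exit occurs before $r^{-1}e^{(\kappa+2\gamma)n}$.

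To locate the exit, apply (15) to the function equal to $0$ left of $u_*$, to $U/2$ on $[u_*,L]$, and linear beyond $L$. An exit through $L$ within that time has probability at most $2e^{(4\gamma-1)n}\to0$. So the exit is through $-L$. The final descent takes $O(1/r)$ steps, except with probability $O(1/n)+o(1)$. This proves Theorem 1. ∎

**7.** We return to general $\alpha$ and $\theta$. We use repeatedly that matching upper and lower bounds on small balls, together with exponential tightness, give an LDP with a good rate function ([9], Theorem 4.1.11 and Lemma 1.2.18).

**Lemma 4.** *Let $\mathbf a$ have $\alpha N+o(N)$ coordinates, which are independent means of $N$ fair signs. Let $\mathbf e$ be non-random unit vectors with $\|\mathbf e\|_\infty\to0$. Then $(\mathbf a^\downarrow,|\mathbf a|^2,\mathbf a\cdot\mathbf e)$, with the supremum norm on the first component, satisfies the LDP with good rate*

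$$(\mathbf d,v,\beta)\mapsto\sum_jB(d_j)+\beta^2/2+K(v-|\mathbf d|^2-\beta^2).$$

*Proof.* Exponential tightness follows from $Ee^{Na_p^2/4}\le\sqrt2$. Add to each coordinate an independent uniform variable on $[-1/N,1/N]$. This moves $\mathbf a$ by $O(N^{-1/2})$. By Stirling's formula, on $\{\|\mathbf a\|_\infty\le\gamma,\ |\mathbf a|\le C\}$ with $\gamma\le1/2$, the resulting density equals that of independent $N(0,1/N)$ variables, up to a factor $e^{O(\gamma^2N)+o(N)}$. For the Gaussian vector, the component $\beta$ along $\mathbf e$ and the squared norm $u$ of the orthogonal part are independent, with joint rate $\beta^2/2+K(u)$.

Fix $(\mathbf d,v,\beta)$ and a small $\gamma$ different from all $d_j$. Let $l$ be the number of $d_j$ exceeding $\gamma$. In a small enough ball, exactly $l$ coordinates exceed $\gamma$ in absolute value. Their positions and signs can be chosen in polynomially many ways. They cost $\sum_{j\le l}B(d_j)$ and contribute $o(1)$ to $\mathbf a\cdot\mathbf e$. The other coordinates cost at least

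$$\beta^2/2+K\Big(v-\sum_{j\le l}d_j^2-\beta^2\Big)-O(\gamma^2).$$

Letting $\gamma\to0$ gives the upper bound.

For the lower bound, prescribe the first $l$ coordinates and make the same comparison for the others. Given bounded $(\beta,u)$, the Gaussian vector is $\beta\mathbf e$ plus a uniform point on a sphere of radius $\sqrt u$ in $\mathbf e^\perp$. Its supremum norm tends to zero in probability. Hence restricting it to be at most $\gamma$ has no exponential cost. ∎

Since $K'<1/2$, the minimum of this rate over $\beta$ is attained at $0$. So $s_N(1)$ has rate $I_1$. The sets

$$\mathcal C_L=\Big\{s:\sum_jB(c_j)+K(w)\le L+\log2\Big\}\subset\mathcal X^+$$

are compact. By (ii), for every $\delta>0$,

$$\sup_{\mathbf m}P_{\mathbf m}\{\operatorname{dist}([\mathbf m'],\mathcal C_L)\ge\delta\}\le e^{-LN+o(N)}.\tag{16}$$

**Lemma 5.** *If $[\mathbf m]\to s\in\mathcal X^+$ as $N\to\infty$, possibly along a subsequence, then under $P_{\mathbf m}$ the state $[\mathbf m']$ satisfies the LDP with good rate $I(s,\cdot)$.*

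The difficulty is that the same patterns determine both the new spins and the overlaps of those spins. Property (i) lets us condition on almost all spins being $+1$. The overlaps are then close to the column means of the patterns, which we separate from the fields by a coupling.

*Proof.* By symmetry we may take $\mathbf y$ non-negative and decreasing. Call a quantity *negligible* if, for all $\delta,L>0$, it exceeds $\delta$ with probability $O(e^{-LN})$. Suppose first that $s$ has $k<\infty$ non-zero entries $c_j$. Then $(y_p)_{p>k}=\sqrt{w_N}\,\mathbf e$, with $w_N\to w$ and $\mathbf e$ as in Lemma 4.

*Step 1: the coupling.* Let $\mathbf a$ and $\tilde{\mathbf a}$ be independent vectors as in Lemma 4, indexed by $p>k$. Let $\pi_p$ be independent uniform permutations of the sites. Put $\xi_i^p=1$ if $\pi_p(i)\le N(1+a_p)/2$, and $\xi^p_i=-1$ otherwise. Define $\tilde\xi$ from $\tilde{\mathbf a}$ with the same permutations. Each array consists of independent fair signs, and $\tilde\xi$ is independent of $\mathbf a$. Set

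$$\Delta_i=\sum_{p>k}e_p\big[(\xi_i^p-a_p)-(\tilde\xi_i^p-\tilde a_p)\big].$$

Given $\mathbf a$ and $\tilde{\mathbf a}$, the two columns with index $p$ differ on a uniform subset of size $N|a_p-\tilde a_p|/2$. By [10], a centred sum of $j$ signs sampled without replacement has moment generating function at most $e^{j\ell^2/2}$. Thus, for each choice of signs, $\sum_i\pm\Delta_i$ is conditionally sub-Gaussian with variance parameter

$$2N\sum_pe_p^2|a_p-\tilde a_p|\le2N\|\mathbf e\|_\infty|\mathbf a-\tilde{\mathbf a}|.$$

There are $2^N$ choices of signs, $\|\mathbf e\|_\infty\to0$, and $|\mathbf a-\tilde{\mathbf a}|$ is exponentially tight. So $N^{-1}\sum_i|\Delta_i|$ is negligible.

The variables $\tilde Z_i=\sum_pe_p\tilde\xi_i^p$ are independent, uniformly sub-Gaussian and asymptotically normal. Couple them site by site to independent standard normals $z_i$, so that $Ee^{\ell|\tilde Z_i-z_i|}\to1$ for every $\ell$. Then $N^{-1}\sum_i|\tilde Z_i-z_i|$ is negligible too. With $\bar z=N^{-1}\sum_iz_i$, the fields therefore agree, up to a negligible mean absolute error, with

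$$\hat h_i=m\xi_i^0+\sum_{j=1}^kc_j\xi_i^j+\sqrt w\,(z_i-\bar z+\mathbf a\cdot\mathbf e).$$

Let $q$ be the fraction of new spins equal to $-1$, and $\hat q$ the fraction of sites with $\hat h_i+\phi_i<0$. Apart from a common shift, the variables $\hat h_i+\phi_i$ are independent with bounded density. The probability that some interval of length $\gamma$ contains $\delta N$ of them is at most $2^N(C\gamma)^{\delta N-1}$. Since $\gamma$ can be arbitrarily small, $|q-\hat q|$ is negligible.

*Step 2: the joint rate.* Let $\rho$ be the law of $(\zeta_0,\dots,\zeta_k,z,\phi)$. The empirical measure of $(\xi_i^0,\dots,\xi_i^k,z_i,\phi_i)$ is independent of $\mathbf a$. By Sanov's theorem it has as rate the relative entropy $\operatorname{Ent}(\nu|\rho)$. Since $z$ has all exponential moments, truncation allows us to adjoin $\bar z$, with the constraint $\bar z=\nu(z)$ ([9], Theorem 4.2.23).

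The fraction $\hat q$ is a function of this measure, of $\bar z$ and of $\beta=\mathbf a\cdot\mathbf e$. It is continuous wherever the entropy is finite, so the contraction principle applies. Let $\nu'$ be the translate of $\nu$ in $z$ with mean $\beta$. Then

$$\operatorname{Ent}(\nu|\rho)+\beta^2/2=\operatorname{Ent}(\nu'|\rho)+\nu(z)^2/2.$$

Combine this with Lemma 4 and minimize over $\nu(z)$. The state formed by all $M+1$ column means, jointly with $q$, then has the good rate

$$\mathcal J(s',q)=\inf\Big\{\operatorname{Ent}(\nu'|\rho)+\sum_jB(d_j)+K\big(w'-\nu'(z)^2\big)\Big\}.$$

The constraints are $\nu'(\zeta_0)=m'$, $(\nu'(\zeta_1),\dots,\nu'(\zeta_k),\mathbf d)^\downarrow=\mathbf c'$ and $\nu'\{h_s+\phi<0\}=q$.

The event $\{h_s+\phi>0\}$ has $\rho$-probability $1/2$, and conditioning on it weights $(\zeta,z)$ by $1+g(h_s)$. The least entropy at a given mean is the Cramér transform. Hence $\mathcal J(s',0)=\log2+I(s,s')$.

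*Step 3: conditioning on the spins.* By (i), for every ball $O$ and every $\gamma>0$,

$$\Pr\{[\mathbf m']\in O\}=\frac{\Pr\{[\mathbf m']\in O,\ q<\gamma\}}{\Pr\{q<\gamma\}}.$$

The rate of the denominator tends to $\log2$ as $\gamma\to0$. Let $Q$ be the operator norm of the pattern matrix divided by $\sqrt N$. It is exponentially tight, by Hoeffding's inequality on nets of the two unit spheres. Both $\mathbf m'$ and the vector of column means have norm at most $Q$, and on $\{q<\gamma\}$ they differ by at most $2Q\sqrt\gamma$. Let $\gamma\to0$ and then shrink the ball. This gives both local bounds with rate $\mathcal J(s',0)-\log2=I(s,s')$, and (16) completes the LDP.

*Step 4: general $s$.* Choose $k_N\to\infty$ so slowly that $\sum_{j\le k_N}(y_j-c_j)^2\to0$. Obtain $\mathbf m^k$ from $\mathbf m$ by setting the coordinates $k<j\le k_N$ to zero. Then $[\mathbf m^k]\to s^k$. Run one step from both vectors with the same patterns and noise.

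The difference of the two fields has limiting variance $\sum_{j>k}c_j^2$, and $h_s+\phi$ has no atoms. So the probability that the spins at a site differ tends to zero as $N\to\infty$ and then $k\to\infty$. The sites are independent. With the bound involving $Q$, it follows that for every $\delta>0$

$$\lim_{k\to\infty}\limsup_{N\to\infty}\frac1N\log\Pr\{\operatorname{dist}([\mathbf m'],[(\mathbf m^k)'])>\delta\}=-\infty.$$

Under this condition, the approximation theorem ([9], Theorem 4.2.16(a)) gives the weak LDP with rate (6). Estimate (16) makes it a full LDP with a good rate. ∎

**8.** We prove Theorem 2. Lemma 5 holds along arbitrary subsequences, so its bounds are locally uniform in the starting point. Precisely, let $s\in\mathcal X^+$ and $s'\in\mathcal X$.

- If $\ell<I(s,s')$, there are balls $O\ni s$ and $O'\ni s'$ such that $P_{\mathbf m}\{[\mathbf m']\in O'\}\le e^{-\ell N}$ for all large $N$ and all $[\mathbf m]\in O$.
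- If $\ell>I(s,s')$, then for every open ball $O'\ni s'$ there is a ball $O\ni s$ on which this probability is at least $e^{-\ell N}$ for all large $N$.

A failure of either statement would give a sequence contradicting Lemma 5. Every state is a limit of states $[\mathbf m]$, so the first statement also shows that $I$ is jointly lower semicontinuous on $\mathcal X^+\times\mathcal X$.

Multiplying these bounds along a path, by the Markov property, gives the local bounds of Theorem 2 on $(\mathcal X^+)^T$. Estimate (16) gives infinite rate at all other paths, and exponential tightness. This proves the LDP.

We record a uniform version. Let $\mathcal E\subset\mathcal X^{n+1}$ be closed. Cover $\mathcal E\cap\mathcal C_L^{n+1}$ by finitely many products of balls as in the first statement. The rest of $\mathcal E$ is at positive distance from $\mathcal C_L^{n+1}$, so (16) applies to it. Uniformly in $t$, and conditionally on any layers before $t$, we obtain

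$$\Pr\{(s_N(t),\dots,s_N(t+n))\in\mathcal E\}\le\exp\Big[-N\min\Big(L,\inf_{\mathcal E\cap\mathcal C_L^{n+1}}\mathcal A\Big)+o(N)\Big].\tag{17}$$

Note also that $I(s,s')<L$ implies $s'\in\mathcal C_L$.

It remains to find the zeros of $I$. The weighted laws in (5) are uniformly sub-Gaussian. Hence $\Lambda_s^*$ is at least $c$ times the squared distance from the mean, and this mean has norm at most $1$. Also $B(y)\ge y^2/2$ and $K(u)\ge c\min\{(u-\alpha)^2,1\}$. Therefore, for small $\gamma$, the inequality $I(s,s')\le\gamma$ implies

$$\operatorname{dist}(s',F(s))\le C\sqrt\gamma,\qquad|\mathbf c'|\le|\mathbf c(F(s))|+C\sqrt\gamma,\qquad w'\ge\alpha/2.\tag{18}$$

These bounds pass to the limit in (6). Indeed, $g(h_{s^k})\to g(h_s)$ in $L^2$, so Bessel's inequality gives $F(s^k)\to F(s)$, with $\ell^2$ convergence of the middle component.

Thus $F(s)$ is the only zero of $I(s,\cdot)$. On $\{\mathbf c=0\}$ the map $F$ is (1), and the only zero of $I_1$ is $(m_1,0,\alpha)$. This proves Theorem 2. ∎

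**9.** We prove Theorem 3 by the method of Freidlin and Wentzell [11]; see Kifer [12] for discrete time. Our rate function is not continuous, so we give the argument in full.

*Stability.* The map $F$ takes values in the compact set $\mathcal C_1$, and its graph is the zero set of a lower semicontinuous function. So $F$ is continuous on $\mathcal X^+$.

For $w\ge\alpha/2$, the function $\Gamma(h)=Eg(h+\sqrt wz)$ has uniformly bounded derivatives of each order. With $Z=m+\sum_jc_j\zeta_j$, symmetry and Taylor's formula give

$$E\zeta_0g(h_s)=E\Gamma(Z),\qquad E\zeta_jg(h_s)=c_j[E\Gamma'(Z)+O(c_j)],\qquad Ezg(h_s)=\sqrt w\,E\Gamma'(Z).$$

Replace the signs in $Z$ by Gaussians one at a time. For bounded $v$ this changes $E\Gamma(Z)$ and $E\Gamma'(Z)$ by $O(\sum_jc_j^3)=O(c_1)$. So $F$ acts on $(m,v)$ as (1), up to $O(c_1)$, and it multiplies each $c_j$ by $\chi(m,v)+O(c_1)$.

At $s_*$ we have $\chi^2=1-\alpha/v_*<1$. Since $F$ is continuous and maps into $\{w\ge\alpha\}$, the state $s_*$ is asymptotically stable in $\mathcal X^+$. Its basin $\mathcal X^+\setminus\mathcal L$ is relatively open, and $F^n\to s_*$ uniformly on compact subsets of the basin.

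*Positivity and finiteness of $V$.* By (18) and the uniform continuity of $F$ on compact sets, a path of fixed length and small action stays close to an orbit of $F$. Take a small closed ball about $s_*$, and a length after which all orbits from its intersection with $\mathcal C_1$ lie in the ball of half the radius. Applying the preceding observation to successive blocks of this length shows that every path from $s_*$ of small enough action stays near $s_*$. Hence $V>0$.

States of $\mathcal X^+$ with $m=0$ belong to $\mathcal L$. By (5), one of them is reached from $s_*$ in one step of finite cost, by reweighting the two values of $\zeta_0$. Hence $V<\infty$.

*Paths of small action.* We claim the following.

(∗) For a compact subset $\mathcal C$ of the basin and $\gamma>0$, there are $l$ and $\gamma'>0$ such that every path $s_0,\dots,s_l$ with $s_0\in\mathcal C$ and action at most $\gamma'$ satisfies $\operatorname{dist}(s_l,s_*)<\gamma$ and $I(s_*,s_l)<\gamma$.

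Take $l$ large and then $\gamma'$ small. The second half of the path is then as close to $s_*$ as we wish. There, by (18), each step contracts $|\mathbf c|$ by a fixed factor, up to an error $C\sqrt{\gamma'}$. So at the endpoint $(m,|\mathbf c|,w)$ is arbitrarily close to $(m_*,0,v_*)$. With $\beta_*=\sqrt{v_*-\alpha}$, formula (5) gives

$$I(s_*,s_l)\le\Lambda^*_{s_*}(m,\beta_*)+|\mathbf c|^2+K(w-\beta_*^2).$$

The weighted law of $(\zeta_0,z)$ is not supported on a line, so $\Lambda^*_{s_*}$ is continuous at its zero $(m_*,\beta_*)$. This proves (∗).

*Lower bound.* Apply (∗) to $\mathcal C=\mathcal C_L\cap\{\operatorname{dist}(\cdot,\mathcal L)\ge\delta\}$ with $L=V+1$, and put $n=l\lceil1+L/\gamma'\rceil$. Let $\mathcal E$ be the closed set of paths $s_0,\dots,s_n$ whose distance from $\mathcal L$ is at least $\delta$ before time $n$ and at most $\delta$ at time $n$.

A path in $\mathcal E\cap\mathcal C_L^{n+1}$ with action at most $L$ contains a block of $l$ steps with action at most $\gamma'$. Jump from $s_*$ to the end of this block and then follow the path. This shows that $\mathcal A\ge V_{2\delta}-\gamma$. By (17), uniformly in $t>n$,

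$$\Pr\{\tau_\delta=t\}\le e^{-N(V_{2\delta}-\gamma)+o(N)}.$$

The limiting orbit is at positive distance from $\mathcal L$. So for small $\delta$, Theorem 2 gives $\Pr\{\tau_\delta\le n\}\to0$. Summing over $t$ proves the lower bound, since $V_{2\delta}\to V$ and $\gamma$ is arbitrary.

*Upper bound.* By (∗) and (17), for every $\varrho>0$ there is $l$ such that

$$\Pr\{\operatorname{dist}(s_N(t),\mathcal L)\ge\delta,\ \operatorname{dist}(s_N(t+l),s_*)\ge\varrho\}\to0,\tag{19}$$

uniformly in $t$ and in the layers before $t$. Choose a path from $s_*$ to $\{\operatorname{dist}(\cdot,\mathcal L)<\delta\}$ with action below $V+\gamma/2$. By section 8, for small $\varrho$ the network follows it into that set, from anywhere in the $\varrho$-ball about $s_*$, with probability at least $e^{-N(V+\gamma/2)}$.

Thus every block of layers of a suitable fixed length visits the set with conditional probability at least $\frac12e^{-N(V+\gamma/2)}$. This proves the upper bound.

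The last assertion of the theorem follows from Theorem 2 if $t_N$ is bounded. If $t_N\to\infty$, it follows from the lower bound and (19) at $t=t_N-l$. The general case follows by passing to subsequences. ∎

**10.** Theorem 1 locates the zero-temperature capacity of a network of depth $T=N^\nu$, for the inputs it covers. To leading order, the shift from $\alpha_c$ is

$$+\frac{\pi^2}{ab\,T^2}\quad(0<\nu<1/3),\qquad-\Big[\frac{(\nu-1/3)\log N}{\kappa N}\Big]^{2/3}\quad(\nu>1/3).$$

At $\nu=1/3$ the probability of recall is governed by the law of $\mathcal T_\lambda$.

The variables $\mathbf c$ cannot be dropped from Theorem 2. Take $\theta=0$, $m_1=1$ and small $\alpha$, and consider the event $m_N(2)<0.501$. The first state with $c_1=c_2=0.501$ and $w=\alpha$ produces it at cost $2B(0.501)<0.27$. If instead $\mathbf c=0$ in the first layer, the cost is at least $K(w)$ plus the Bernoulli relative entropy needed to raise the error rate from $\Phi(-w^{-1/2})$ to $0.2495$. This entropy exceeds $0.4$, $0.18$ and $0.09$ for $w\le0.2$, $0.4$ and $0.6$ respectively. Since $K$ increases beyond $\alpha$ and $K(w)\to w/2$ as $\alpha\to0$, the total is at least $0.28-o(1)$. So purely Gaussian residual noise gives the wrong exponent already at the second layer.

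The recursion (1) and the value of $\alpha_c$ are due to [2, 3], and the closest earlier theorem is that of [4]. The description of limits of weighted sign sums by an ordered sequence and a Gaussian part appears in Johnston, Kabluchko and Prochno [13]. The diffusion (4) is the standard noisy saddle-node, and its mean passage time is classical [14, 15].

Related finite-width results concern other models. Large deviations are known for networks with independent Gaussian weights [16], and have been studied by path integrals in [17]. Avelin [18] proves exponentially long persistence in a rounded Gaussian network, without identifying the exponent. The non-asymptotic results of [19, 20] treat a growing number of iterations with a single random matrix. To our knowledge, neither the critical law nor the rate function was previously known for the layered Hebbian network.

Theorem 1 is proved only at zero temperature. The constant $V$ in Theorem 3 is variational and describes arrival at the edge of the basin. We do not determine which attractor the network reaches afterwards.
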